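\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\en}[1]{|||#1|||}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{Galerkin Neural Networks at Reentrant Corners:\\
Sharp Rates in Width and Weight Size with Error Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how well a $\tanh$ network with one hidden layer can approximate the solution of a Poisson problem with a reentrant corner. If the leading singularity has exponent $\lambda$, the best energy error with $n$ neurons and parameters bounded by $M$ is of exact order $(n\min\{n,\log M\})^{-\lambda}$, for all $M$ from a fixed power of $n$ to infinity. The lower bound holds on every nonconvex polygon and for every Lipschitz activation function. The upper bound holds on a class of polygons that includes the star-shaped ones. As a consequence, the error estimator of the Galerkin neural network method is reliable and efficient, without a saturation assumption, for prescribed geometrically growing widths and polynomially bounded parameters, and the method converges at the best possible rate. Geometric growth is also necessary for reliability. On convex polygons, in contrast, the best error decays faster than any power of $n$.
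\end{abstract}

\section{Introduction}

The Galerkin neural network method of Ainsworth and Dong \cite{AD} builds a basis for a variational problem one function at a time. Each basis function is a shallow network that maximizes the current weak residual, and the value of the maximum serves as an estimate of the error. The analysis in \cite{AD} shows that the estimate is trustworthy once the width and the parameter bound of the new network exceed certain thresholds. These thresholds come from the universal approximation theorem, so they are not quantified and they depend on the current iterate. In computations the widths are simply increased geometrically. Whether a rule of this kind, fixed in advance, controls the error at every step was left unproved. Slower convergence was also observed on an L-shaped domain, and later work added singular functions to the network by hand \cite{AD2,HJZ}.

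Both matters depend on knowing the best approximation error of an individual solution from above and below. The estimator works only if a wider network is certain to remove a fixed fraction of the error. This is a saturation property, and bounds that differ by a logarithm do not give it for widths in a fixed ratio. The available results are far from such precision. Rates based on Sobolev regularity \cite{Mh,LMX} correspond to at best $n^{-\lambda/2}$ in the energy norm, for $n$ neurons and a corner singularity with exponent $\lambda$. Exponential rates have been proved for deep networks \cite{MOPS}. Lower bounds based on entropy \cite{PW} concern the worst member of a function class. On the a posteriori side, guaranteed bounds use auxiliary conventional discretizations \cite{ERU,FR}, while the bound for neural test functions in \cite{ABBZ} retains the unknown approximation error of the test network.

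Here we prove that the best error attainable by a $\tanh$ network of width $n$ with parameters bounded by $M$ satisfies
\begin{equation}\label{eq:law}
 E(n,M)\asymp\bigl(n\min\{n,\log M\}\bigr)^{-\lambda}.
\end{equation}
The bound $M$, which enters \cite{AD} only to secure compactness, therefore determines the order of convergence. Polynomially bounded parameters give $(n\log n)^{-\lambda}$. Unrestricted parameters give $n^{-2\lambda}$, a doubling reminiscent of the $p$-version of the finite element method \cite{BS}, and this rate requires exponentially large parameters. Since \eqref{eq:law} has no logarithmic gap, it yields error control and optimal convergence for the method of \cite{AD}.

The closest earlier work is that of Oskolkov \cite{Os}. He showed that sums of $n$ ridge functions with \emph{arbitrary profiles} approximate a harmonic function on the disc no better than polynomials of degree $n^2$, and almost as well. Our lower bound uses his reduction to exponential sums, and the case $M=\infty$ of it is essentially his. The main new step is the upper bound, in which every ridge function must be a single $\tanh$ neuron, the domain is nonconvex, and the parameters are constrained. It rests on a curve of neurons with complex weights that joins a complex pole to real neurons. We combine this curve with classical tools: exponentially clustered poles as in \cite{GT}, Carleman's formula \cite{Ai}, and rational interpolation by contour integrals \cite{Wa}.

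Section \ref{sec:corner} gives the precise form of \eqref{eq:law}. The lower bound is proved in Section \ref{sec:lower} and the upper bound in Sections \ref{sec:pole} and \ref{sec:upper}. Section \ref{sec:control} treats error control. In Section \ref{sec:appl} we apply the results to generic loads, to the L-shaped example of \cite{AD}, and to convex polygons.

\section{Basic Framework \& Sharp Rates}

Let $\Omega\subset\R^2$ be a bounded, simply connected Lipschitz polygon, and write $z=x+iy$. As in \cite{AD}, $V_n^\sigma$ denotes the set of networks
\[
 v(x,y)=\sum_{j=1}^n c_j\,\sigma\bigl(W_j\cdot(x,y)+b_j\bigr),\qquad W_j\in\R^2,\quad b_j,c_j\in\R,
\]
and $V^\sigma_{n,M}$ is the subset for which $\max|W_{kj}|+\max|b_j|+\max|c_j|\le M$. We allow $M=\infty$ and omit the superscript when $\sigma=\tanh$. The norm of $H^1(\Omega)$ is written $\|\cdot\|$, and
\[
 E(n,M):=\inf_{v\in V_{n,M}}\|u-v\|.
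\]
The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the boundary value problem and its solution $u$, but not on any discretization parameter.

\subsection{Corner Singularities of Variational Solutions}\label{sec:corner}

For $f\in C^\infty(\overline\Omega)$ and $\varepsilon\ge0$ we consider
\begin{equation}\label{eq:pde}
 -\Delta u=f\ \text{ in }\Omega,\qquad u+\varepsilon\partial_nu=0\ \text{ on }\partial\Omega .
\end{equation}
We use the following form of Kondrat'ev's expansion \cite{Ko,Gr}; see \cite{Mg} for Robin conditions. For every integer $s$,
\begin{equation}\label{eq:exp}
 u=u_s+\Re\sum_{(z_*,\gamma,q)}c_{z_*,\gamma,q}\,(z-z_*)^\gamma\log^q(z-z_*),\qquad u_s\in H^s(\Omega).
\end{equation}
The sum is finite, the $z_*$ are vertices, the coefficients are nonzero complex numbers, $\gamma>0$, and $q\ge0$ is an integer with $q\ge1$ if $\gamma$ is an integer. (The singular terms are harmonic because a smooth particular solution can be subtracted first.) At a vertex of angle $\omega$, the smallest exponent $\gamma$ that occurs is a multiple of $\pi/\omega$. If it is not an integer, its term has no logarithm and is a multiple of $|z-z_*|^\gamma\cos\gamma\vartheta$ when $\varepsilon>0$, or of $|z-z_*|^\gamma\sin\gamma\vartheta$ when $\varepsilon=0$. Here $\vartheta$ is the angle measured from an edge.

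\begin{definition}
The function $u$ has \emph{corner exponent} $\lambda>0$ if $\lambda$ is not an integer and \eqref{eq:exp} holds for some integer $s\ge8\lambda+1$ with the following properties: every term has $\gamma>\lambda$ or $(\gamma,q)=(\lambda,0)$, and some term with $\gamma=\lambda$ belongs to a reentrant vertex.
\end{definition}

On a nonconvex polygon with largest angle $\omega$, this holds with $\lambda=\pi/\omega$ for generic $f$; see Section \ref{sec:appl}. We call $\Omega$ \emph{exposed} if every vertex is the apex of an infinite open sector disjoint from $\Omega$. A polygon that is star-shaped with respect to a disc is exposed: take the sector pointing away from the disc.

\begin{theorem}\label{thm:main}
Let $\Omega$ be exposed and let $u$ have corner exponent $\lambda$. There is $\kappa\ge1$ such that
\[
 E(n,M)\asymp\bigl(n\min\{n,\log M\}\bigr)^{-\lambda}\qquad\text{for all } n\ge2\text{ and } n^\kappa\le M\le\infty .
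\]
The lower bound holds for all $M\ge n$, for every Lipschitz activation function, and whether or not $\Omega$ is exposed.
\end{theorem}

\subsection{Lower Bound for Sums of Ridge Functions}\label{sec:lower}

A \emph{ridge function} with direction $\vartheta$ is a function of $x\cos\vartheta+y\sin\vartheta$ alone. We shall construct functionals that detect the singularity but nearly annihilate all ridge functions in $n$ given directions. They come from the following polynomials.

\begin{lemma}\label{lem:poly}
Let $|w_1|=\dots=|w_n|=1$ and $K\ge n$. There is a polynomial $P(w)=\sum_{l=0}^Kp_lw^l$ with $p_0=1$, $\sum|p_l|^2\le e^4$ and
\[
 \max_j|P(w_j)|\le (en)^{1/2}e^{-K/(2n)}.
\]
If $K\ge n^2$, one can have $P(w_j)=0$ for all $j$.
\end{lemma}

\begin{proof}
Put $\rho=e^{-1/n}$ and expand
\[
 \prod_{j=1}^n\frac{1-\bar w_jw}{1-\rho\bar w_jw}=\sum_{l\ge0}p_lw^l .
\]
Since $\rho|1-\zeta|^2-|1-\rho\zeta|^2=(1-\rho)(\rho|\zeta|^2-1)$, every factor has modulus $\rho^{-1/2}$ on the circle $|w|=\rho^{-1/2}$. Hence $\sum|p_l|^2\rho^{-l}=e$. Let $P$ be the partial sum of degree $K$. The full series vanishes at $w_j$, so $|P(w_j)|^2\le e\sum_{l>K}\rho^l\le en\,e^{-K/n}$.

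For the last assertion we use a theorem of Hal\'asz \cite{Ha}: there is a polynomial $Q$ of degree at most $n$ with $Q(0)=1$, $Q(1)=0$ and $|Q|\le e^{2/n}$ on the unit circle. Take $P(w)=\prod_jQ(\bar w_jw)$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $u$ have corner exponent $\lambda$, and let $2\le n\le M\le\infty$. If $v=v_1+\dots+v_n$, where the $v_j\in H^1(\Omega)$ are ridge functions with $\|\nabla v_j\|_{L^2(\Omega)}\le M$, then
\[
 \|u-v\|\gtrsim\bigl(n\min\{n,\log M\}\bigr)^{-\lambda}.
\]
\end{proposition}

\begin{proof}
Take a reentrant vertex that carries the exponent $\lambda$, and a disc in $\Omega$ whose closure meets $\partial\Omega$ only at this vertex. After a similarity, the disc is the unit disc $\mathbb D$ and the vertex is $z=1$. Apply $\partial_z=\frac12(\partial_x-i\partial_y)$ to \eqref{eq:exp}. The Taylor coefficients of $(1-z)^{\gamma-1}\log^q(1-z)$ are $O(k^{-\gamma}\log^qk)$, and those of $(1-z)^{\lambda-1}$ are asymptotic to $k^{-\lambda}/\Gamma(1-\lambda)$ \cite{FO}. Therefore
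\begin{equation}\label{eq:taylor}
 \partial_zu=\sum_{k\ge0}f_kz^k+\tilde u\quad\text{on }\mathbb D,\qquad |f_k|\sim ck^{-\lambda},\qquad\tilde u\in H^{s-1}(\mathbb D).
\end{equation}

Let $Z_{k,l}$, $0\le l\le k$, be the orthonormal Zernike basis of $L^2(\mathbb D)$. The polynomial $Z_{k,l}$ has degree $k$, is orthogonal to all polynomials of lower degree, and equals $\sqrt{(k+1)/\pi}\,z^{k-2l}$ on the unit circle. In particular $Z_{k,0}=\sqrt{(k+1)/\pi}\,z^k$. The ridge functions in $L^2(\mathbb D)$ with direction $\vartheta$ form the closed span of
\[
 U_k(x\cos\vartheta+y\sin\vartheta)=\sqrt{\frac{\pi}{k+1}}\sum_{l=0}^ke^{-i(k-2l)\vartheta}Z_{k,l},\qquad k\ge0,
\]
where $U_k$ is the Chebyshev polynomial of the second kind \cite{LS}. Such a ridge function $g$ thus satisfies
\begin{equation}\label{eq:ridge}
 (g,Z_{k,l})=d_kw^l,\qquad w=e^{2i\vartheta},\qquad\sum_k(k+1)|d_k|^2=\|g\|^2_{L^2(\mathbb D)} .
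\end{equation}

Let $w_j$ correspond to the direction of $v_j$, take $P$ from Lemma \ref{lem:poly}, and define a seminorm by
\[
 |g|_P^2=\sum_{k\ge K}\Bigl|\sum_{l=0}^Kp_l\,(g,Z_{k,l})\Bigr|^2 .
\]
By the Cauchy--Schwarz inequality, $|g|_P$ is at most $e^2$ times the $L^2(\mathbb D)$ distance from $g$ to the polynomials of degree less than $K$. Hence $|\partial_z(u-v)|_P\lesssim\|u-v\|$, and Jackson's inequality gives $|\tilde u|_P\lesssim K^{1-s}=o(K^{-\lambda})$. Since $p_0=1$, the squared seminorm of the power series in \eqref{eq:taylor} is $\sum_{k\ge K}\pi|f_k|^2/(k+1)\asymp K^{-2\lambda}$. Finally, \eqref{eq:ridge} gives $|\partial_zv_j|_P\lesssim K^{-1/2}|P(w_j)|\,\|\nabla v_j\|_{L^2(\Omega)}$. For $K\ge\max\{n,K_0\}$, with $K_0$ depending only on $u$, we obtain
\[
 K^{-\lambda}\lesssim\|u-v\|+K^{-1/2}\sum_j|P(w_j)|\,\|\nabla v_j\|_{L^2(\Omega)} .
\]
The choice $K=\max\{n^2,K_0\}$ removes the last term and gives $\|u-v\|\gtrsim n^{-2\lambda}$. If $M<\infty$, take instead $K=\lceil An\log M\rceil\le2AM^2$. The last term is then at most $CM^{2-A/2}\le C(2A)^\lambda M^{2+2\lambda-A/2}K^{-\lambda}$. As $M\ge2$, it is absorbed by the left side when $A$ is a large constant.
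\end{proof}

If $\sigma$ is Lipschitz, each neuron of a network in $V^\sigma_{n,M}$ has gradient $O(M^2)$. Proposition \ref{prop:lower} therefore proves the lower bound in Theorem \ref{thm:main}.

\subsection{Neural Network Approximation of a Pole}\label{sec:pole}

Fix a vertex of an exposed polygon. After a similarity, which changes parameter bounds by a constant factor, the vertex is the origin and
\begin{equation}\label{eq:normal}
 \Omega\subset(-1,1)^2\setminus\{x\le0,\ |y|\le2h|x|\}
\end{equation}
for some $0<h\le1$. Set $\beta_0=h/3$. By an \emph{auxiliary network} we mean a network with activation function $\sech^2=\tanh'$, real $W_j$ and $b_j$, and complex $c_j$.

Our aim is to approximate $(z+\delta)^{-2}$, whose norm is $O(\delta^{-2})$, by an auxiliary network. We introduce a second scale $\beta\in[\delta,\beta_0]$ and proceed in two steps. The pole is first written as a sum of about $1/\beta$ sheared copies of the elongated pole $(iy+\delta+\beta x)^{-2}$, with moderate coefficients. Each copy is then replaced by about $\sqrt{\beta/\delta}$ neurons, with coefficients exponentially large in $\sqrt{\beta/\delta}$. The choice of $\beta$ trades width against weight size.

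To avoid losses in summing the copies, we need their near orthogonality. For a complex measure $\mu$ on $[-h,h]$ put
\[
 (T_\mu\phi)(x,y)=\int\phi(x,y+tx)\,d\mu(t).
\]
We call $\mu$ \emph{$\beta$-admissible} in two cases. Either $d\mu=a(t)\,dt$, and we set $[\mu]=\|a\|_{L^2}$; or $\mu$ consists of masses $\rho a_j$ on a grid of spacing $\rho\le\min\{\beta,1\}$, and we set $[\mu]=(\rho\sum|a_j|^2)^{1/2}$. In both cases the total variation of $\mu$ is at most $\sqrt3\,[\mu]$.

\begin{lemma}\label{lem:fan}
Let $d,\beta>0$ and $\Lambda\ge1$. Suppose that $\ell=iy+p+qx$, with $p,q\in\C$ and $|q|\le\Lambda$, satisfies
\begin{align}
 |\Re\ell|&\ge(d+\beta x)/\Lambda&&\text{for }0\le x\le1,\label{eq:a}\\
 |\ell|&\ge(d+|y|)/\Lambda&&\text{for }-1\le x\le0,\ |y|\ge h|x|.\label{eq:b}
\end{align}
Then $\|T_\mu\ell^{-2}\|\lesssim\Lambda^4d^{-2}[\mu]$ for every $\beta$-admissible $\mu$.
\end{lemma}

\begin{proof}
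By \eqref{eq:normal}, the shears map $\overline\Omega$ into the union of the regions in \eqref{eq:a} and \eqref{eq:b}. Thus $|T_\mu\ell^{-2}|\lesssim\Lambda^2d^{-2}[\mu]$ on $\Omega$. The partial derivatives of $T_\mu\ell^{-2}$ are $-2T_{(q+it)\mu}\ell^{-3}$ and $-2iT_\mu\ell^{-3}$, and $[(q+it)\mu]\le2\Lambda[\mu]$. It is therefore enough to show that $\|T_\mu\ell^{-3}\|_{L^2(\Omega)}\lesssim\Lambda^3d^{-2}[\mu]$.

On $\Omega\cap\{x<0\}$ this follows from \eqref{eq:b} and Minkowski's inequality, because shears preserve area and $\iint_{|y|\ge h|x|}(d+|y|)^{-6}\,dx\,dy\lesssim d^{-4}$.

For $0<x<1$, the Fourier transform of $\ell^{-3}$ in $y$ has modulus at most $\pi\xi^2e^{-|\xi||\Re\ell|}$. The operator $T_\mu$ multiplies it by $\hat\mu(\xi x)$, where $\hat\mu(X)=\int e^{itX}d\mu(t)$. Plancherel's theorem, \eqref{eq:a} and the substitution $X=\xi x$ give
\[
 \int_0^1\!\int_\R|T_\mu\ell^{-3}|^2\,dy\,dx\lesssim\int_0^\infty\xi^3e^{-2d\xi/\Lambda}\,d\xi\int_\R e^{-2\beta|X|/\Lambda}|\hat\mu(X)|^2\,dX .
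\]
The first factor is $O(\Lambda^4d^{-4})$. If $\mu$ has a density, the second is at most $2\pi[\mu]^2$. If $\mu$ is discrete, $|\hat\mu|^2$ has period $2\pi/\rho\ge2\pi/\beta$ and integral $2\pi[\mu]^2$ over each period, so the second factor is $O(\Lambda[\mu]^2)$.
\end{proof}

In the next three statements, $0<\delta\le\beta\le\beta_0$ and $m\ge1$ is an integer. The first step is a discrete version of Carleman's formula.

\begin{lemma}\label{lem:split}
There is a discrete $\beta$-admissible measure $\mu$ with $O(m/\beta)$ atoms and $[\mu]\le e^{Cm}$ such that
\[
 \bigl\|(z+\delta)^{-2}-T_\mu(iy+\delta+\beta x)^{-2}\bigr\|\lesssim e^{-m}\delta^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\phi(\zeta)=(iy+\delta+\zeta x)^{-2}$ for $\zeta=b+it$ in the rectangle $\mathcal R=\{\beta/2\le b\le2,\ |t|\le h\}$. Then $\phi(1)=(z+\delta)^{-2}$, and $\phi(b+it)$ is the shear of $\phi(b)$ by $t$. The function $iy+\delta+bx$ satisfies the hypotheses of Lemma \ref{lem:fan} with $d=\delta$, $\Lambda=2+2/h$ and $b$ in place of $\beta$. In particular, $\phi$ is holomorphic near $\mathcal R$ with values in $H^1(\Omega)$. We apply Lemma \ref{lem:fan} to a unit point mass, with $\rho=b/2$, and to a density $a$. This gives
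\begin{equation}\label{eq:sides}
 \|\phi(b+it)\|\lesssim b^{-1/2}\delta^{-2},\qquad\Bigl\|\int_{-h}^ha(t)\,\phi(\beta/2+it)\,dt\Bigr\|\lesssim\delta^{-2}\sup|a| .
\end{equation}

Let $g(\zeta)=e^{-\pi\zeta/(2h)}-e^{-\pi/(2h)}$ and $c_0=e^{-\pi/(2h)}-e^{-\pi/h}$. Then $g(1)=0$, $\Re g\le1$ on $\mathcal R$, and $\Re g\le-c_0$ on the top, bottom and right sides. Put $\rho=h/(J+\frac12)$, where $J$ is the least positive integer for which $\pi\beta/\rho\ge(\pi+1/c_0)m$. Then $\rho\le\beta$ and $J\lesssim m/\beta$. Define
\[
 H(\zeta)=1-e^{-2\pi(\zeta-\beta)/\rho},\qquad G(\zeta)=\frac{H(1)\,e^{mg(\zeta)/c_0}}{H(\zeta)\,(\zeta-1)} .
\]
We have $H\ge1$ on the top and bottom sides, $|H|\ge\frac12$ on the right side, and $|H|\ge\frac12e^{\pi\beta/\rho}$ on the left side. Hence $|G|\lesssim e^{-m}$ on all of $\partial\mathcal R$.

Inside $\mathcal R$, the function $G$ has a simple pole at $1$ with residue $1$. Its other poles are simple and lie at $\beta+ij\rho$, $|j|\le J$. Since $H'=2\pi/\rho$ there, the residues have the form $-\rho a_j$ with $|a_j|\le e^{m/c_0}$. Thus
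\[
 \phi(1)-\rho\sum_{|j|\le J}a_j\,\phi(\beta+ij\rho)=\frac1{2\pi i}\oint_{\partial\mathcal R}G(\zeta)\phi(\zeta)\,d\zeta .
\]
The integral has norm $O(e^{-m}\delta^{-2})$, by the second estimate in \eqref{eq:sides} on the left side of $\mathcal R$ and by the first on the other sides. Let $\mu$ have mass $\rho a_j$ at $j\rho$.
\end{proof}

The second step uses the specific form of the activation function.

\begin{lemma}\label{lem:cluster}
There is an auxiliary network $v$ of width $O(m^2\sqrt{\beta/\delta})$, with parameters at most $\delta^{-2}\exp(Cm\sqrt{\beta/\delta})$, such that for every $\beta$-admissible $\mu$,
\[
 \bigl\|T_\mu\bigl((iy+\delta+\beta x)^{-2}-v\bigr)\bigr\|\lesssim e^{-m}\delta^{-2}[\mu].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to neurons with complex weights.} For $D\in\C\setminus\{0\}$ let
\[
 N_D(w)=\frac{\pi^2}{D^2\sin^2(\pi w/D)}=\sum_{k\in\Z}(w+kD)^{-2}.
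\]
Separating even and odd $k$ gives $N_D(w)=N_{2D}(w)+N_{2D}(w+D)$. With $\ell=iy+\delta+\beta x$ and $D_j=2^{j+4}\beta$, it follows that
\begin{equation}\label{eq:euler}
 \ell^{-2}=N_{D_0}(\ell)-\sum_{j=1}^mN_{D_j}(\ell+D_j/2)-\sum_{k\ne0}(\ell+kD_m)^{-2}.
\end{equation}
Lemma \ref{lem:fan} applies to $\ell+kD_m$ with $d=|k|D_m$ and $\Lambda=3$. The last sum therefore contributes $O(4^{-m}\delta^{-2}[\mu])$ and can be dropped.

Each of the other $m+1$ terms has the form $N_{A+B}\bigl(iy+(1-\chi)A+\chi B\bigr)$, with $\chi$ a real affine function of $x$:
\begin{align*}
 j=0:&\quad A=\frac\delta2,\quad B=D_0-\frac\delta2,\quad\chi=\frac{\delta/2+\beta x}{D_0-\delta};\\
 j\ge1:&\quad A=\frac{D_j}4,\quad B=\frac{3D_j}4,\quad\chi=\frac12+\frac{2(\delta+\beta x)}{D_j}.
\end{align*}
Put $R=\sqrt{B/A}$. In all cases
\begin{equation}\label{eq:facts}
\begin{gathered}
 A\ge\delta/2,\qquad\sqrt3\le R\le\sqrt{32\beta/\delta},\qquad 0<B\chi'\le2\beta,\\
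 |\chi|\le\tfrac58\ \text{ on }[-1,1],\qquad B\chi>\beta x\ \text{ on }[0,1].
\end{gathered}
\end{equation}
It suffices to approximate one such term to accuracy $O(e^{-2m}\delta^{-2}[\mu])$ with $O(mR)$ neurons that obey the stated parameter bound.

\emph{Step 2: a curve that contains real neurons.} For $\Re\zeta\ge\frac12$, replace $(A,B)$ by $(A\zeta,B/\zeta)$:
\[
 \Phi(\zeta)=N_{A\zeta+B/\zeta}\bigl(iy+(1-\chi)A\zeta+\chi B/\zeta\bigr)=\sum_{k\in\Z}\ell_k^{-2},
\]
where
\[
 \ell_k=iy+P_k\zeta+Q_k/\zeta,\qquad P_k=(k+1-\chi)A,\qquad Q_k=(k+\chi)B .
\]
The term to be approximated is $\Phi(1)$. If $|\zeta|=R$, then $B/\zeta=A\bar\zeta$, and with $D=2A\Re\zeta\ge\delta/2$ we find
\begin{equation}\label{eq:real}
 \Phi(\zeta)=\frac{\pi^2}{D^2}\sech^2\Bigl(\frac\pi D\bigl(y+(1-2\chi)A\Im\zeta\bigr)\Bigr).
\end{equation}
This is a single neuron with real weights and bias.

\emph{Step 3: growth along the curve.} We claim that
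\begin{equation}\label{eq:growth}
 \|T_\mu\Phi(\zeta)\|\lesssim|\zeta|^{12}\delta^{-2}[\mu]\qquad\text{for }\Re\zeta\ge\tfrac12 .
\end{equation}
This follows by summing over $k$, once we check that $\ell_k$ satisfies the hypotheses of Lemma \ref{lem:fan} with $d=|2k+1|\delta$ and $\Lambda=C|\zeta|^3$. By \eqref{eq:facts}, the coefficient of $x$ in $\ell_k$ is $O(|\zeta|)$, and
\[
 |P_k|+|Q_k|\ge|2k+1|A\ge d/2 .
\]

Let $0\le x\le1$. Then $0<\chi\le\frac58$, so $P_k$ and $Q_k$ have the same sign and $|Q_k|\ge\frac35\chi B\ge\frac35\beta x$. Both $\Re\zeta$ and $\Re(1/\zeta)$ are at least $1/(8|\zeta|^2)$. Hence $|\Re\ell_k|\gtrsim|\zeta|^{-2}(d+\beta x)$, which gives \eqref{eq:a}.

Now let $-1\le x\le0$ and $|y|\ge h|x|$. We first show that
\begin{equation}\label{eq:disc}
 y^2+4P_kQ_k\ge0 .
\end{equation}
Since $P_kQ_k=\bigl(k(k+1)+\chi(1-\chi)\bigr)AB$, this is clear unless $\chi<0$. In that case $j=0$ and $A=\delta/2<\beta|x|$. Moreover $|\chi|\le|x|/15$ and $B\le16\beta$, so
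\[
 4|\chi|(1-\chi)AB\le5\beta^2x^2\le h^2x^2\le y^2 .
\]
By \eqref{eq:disc}, if $P_k\ne0$ the quadratic $\zeta\ell_k=P_k\zeta^2+iy\zeta+Q_k$ has purely imaginary roots $it_1,it_2$. They satisfy $|P_k(t_1+t_2)|=|y|$ and $|P_kt_1t_2|=|Q_k|$. For real $t$,
\[
 |\zeta-it|\ge\frac{\Re\zeta}{|\zeta|}\max\{|\zeta|,|t|\}\ge\frac{|\zeta|+|t|}{4|\zeta|}.
\]
Consequently
\[
 |\zeta\ell_k|\ge\frac{|P_k||\zeta|^2+|y||\zeta|+|Q_k|}{16|\zeta|^2}\gtrsim\frac{d+|y|}{|\zeta|^2}.
\]
The same argument with at most one root covers $P_k=0$. This gives \eqref{eq:b} and proves \eqref{eq:growth}. The series for $T_\mu\Phi$ converges locally uniformly in $H^1(\Omega)$, so $T_\mu\Phi$ is continuous for $\Re\zeta\ge\frac12$ and holomorphic in the interior.

\emph{Step 4: interpolation at real neurons.} Let $p=\lceil4mR\rceil$ and $\zeta_\nu=R\exp(i\nu/(2p))$ for $1\le\nu\le p$, so that $\Re\zeta_\nu>\frac32$. The product
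\[
 \mathcal B(\zeta)=\prod_{\nu=1}^p\frac{\zeta-\zeta_\nu}{\zeta+\bar\zeta_\nu-1}
\]
has modulus one on the line $\Re\zeta=\frac12$ and tends to $1$ at infinity. Since $|1-1/\zeta_\nu|^2\le1-1/R$, we have $|\mathcal B(1)|\le e^{-p/(2R)}\le e^{-2m}$. By \eqref{eq:growth} we may apply the residue theorem in the half-plane, which gives
\[
 T_\mu\Bigl(\Phi(1)-\sum_{\nu=1}^pc_\nu\Phi(\zeta_\nu)\Bigr)=-\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\frac{\mathcal B(1)\,T_\mu\Phi(\zeta)}{\mathcal B(\zeta)\,\zeta^{13}(\zeta-1)}\,d\zeta .
\]
The coefficients $c_\nu=-\mathcal B(1)/\bigl(\mathcal B'(\zeta_\nu)\zeta_\nu^{13}(\zeta_\nu-1)\bigr)$ do not depend on $\mu$, and the right side has norm $O(e^{-2m}\delta^{-2}[\mu])$. Finally, $|\zeta_\nu-\zeta_{\nu'}|\ge R|\nu-\nu'|/(4p)$ and $|\zeta_\nu+\bar\zeta_{\nu'}-1|\le2R$, so
\[
 |c_\nu|\lesssim\frac{R\,(8p)^{p-1}}{(\nu-1)!\,(p-\nu)!}\le R\,(16e)^p .
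\]
Together with \eqref{eq:facts} and \eqref{eq:real}, this gives the bound on the parameters.
\end{proof}

\begin{proposition}\label{prop:pole}
There is an auxiliary network $v$ of width $O(m^3/\sqrt{\beta\delta})$, with parameters at most $\delta^{-2}\exp(Cm\sqrt{\beta/\delta})$, such that $\|(z+\delta)^{-2}-v\|\lesssim e^{-m}\delta^{-2}$.
\end{proposition}

\begin{proof}
Take $\mu$ from Lemma \ref{lem:split}. Take $v_0$ from Lemma \ref{lem:cluster}, with $m$ replaced by a fixed multiple of $m$ that compensates for $[\mu]\le e^{Cm}$. Then $v=T_\mu v_0$ is a combination of $O(m/\beta)$ sheared copies of $v_0$, with coefficients at most $[\mu]$, and has the stated properties.
\end{proof}

\subsection{Neural Network Approximation of the Solution}\label{sec:upper}

A corner singularity is a superposition of poles. Those nearest the vertex are the most expensive, but they need only a fixed relative accuracy. For this reason no logarithm is lost in the next result.

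\begin{proposition}\label{prop:singular}
Assume \eqref{eq:normal}, and let $F_0(z)=\int_0^{\beta_0}\varrho(t)(z+t)^{-2}dt$ with $|\varrho(t)|\lesssim t^{\lambda+1}$. For $0<\delta\le\beta\le\beta_0$ there is an auxiliary network $v$ of width $O(1/\sqrt{\beta\delta})$, with parameters at most $\delta^{-C}\exp(C\sqrt{\beta/\delta})$, such that $\|F_0-v\|\lesssim\delta^\lambda$.
\end{proposition}

\begin{proof}
For $t$ in a fixed sector about the positive real axis, $|z+t|\gtrsim|z|+|t|$ on $\Omega$. There the map $t\mapsto(z+t)^{-2}\in H^1(\Omega)$ is holomorphic, with norm $O(|t|^{-2})$. In particular, the integral over $(0,\delta)$ has norm $O(\delta^\lambda)$.

Split the remaining range into the intervals $I_l=[2^l\delta,2^{l+1}\delta]\cap(0,\beta_0]$, $l\ge0$, and put $m_l=\lceil\lambda+1\rceil(l+1)$. On $I_l$, replace $(z+t)^{-2}$ by its Chebyshev interpolant in $t$. With $O(m_l)$ nodes $t_\nu\in I_l$, the interpolation error is $O((2^l\delta)^{-2}e^{-m_l})$ and the Lebesgue constant is $O(m_l)$. The integral over $I_l$ becomes
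\[
 \sum_\nu a_\nu(z+t_\nu)^{-2},\qquad\sum_\nu|a_\nu|\lesssim m_l(2^l\delta)^{\lambda+2}.
\]
Apply Proposition \ref{prop:pole} to each pole, with $(t_\nu,\max\{\beta,t_\nu\},m_l)$ in place of $(\delta,\beta,m)$. The total error and the total width are bounded by constant multiples of
\[
 \sum_lm_l\,e^{-m_l}(2^l\delta)^\lambda\lesssim\delta^\lambda
 \qquad\text{and}\qquad
 \sum_l\frac{m_l^4}{\sqrt{2^l\beta\delta}}\lesssim\frac1{\sqrt{\beta\delta}} .
\]
The logarithm of the largest parameter at level $l$ is at most $C\log(1/\delta)+Cm_l(1+2^{-l/2}\sqrt{\beta/\delta})$. Since $m_l\lesssim\log(1/\delta)$ and $m_l2^{-l/2}\lesssim1$, the bound on the parameters follows.
\end{proof}

For the smooth part of the solution a crude estimate is enough.

\begin{lemma}\label{lem:smooth}
Let $g\in H^s(\Omega)$ with $s\ge1$. For every $n\ge1$ there is an auxiliary network $v$, with width and parameters $O(n)$, such that $\|g-v\|\le C(g,s)\,n^{-(s-1)/4}$.
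\end{lemma}

\begin{proof}
Let $K=\lceil n^{1/4}\rceil$. Extend $g$ to a periodic $H^s$ function on a larger square and keep the $O(K^2)$ Fourier modes of frequency at most $K$. The error is $O(K^{1-s})$. Each mode has the form $e^{it}$, where $t$ is a real linear function with $|t|\le C_0K$ on $\Omega$. Let $\Psi(\xi)=\pi\xi/\sinh(\pi\xi/2)$ be the Fourier transform of $\sech^2$. By Poisson summation,
\[
 \frac1K\sum_{j\in\Z}e^{ij/K}\sech^2(t-j/K)=\sum_{k\in\Z}\Psi(1+2\pi kK)\,e^{i(1+2\pi kK)t}.
\]
Discard the terms with $|j|>(C_0+1)K^2$ on the left and those with $k\ne0$ on the right. This changes both sides, and their derivatives, by $O(e^{-K})$ for $|t|\le C_0K$. Thus $O(K^2)$ neurons per mode give an additional error of $O(K^3e^{-K})$ in total.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Consider one vertex, normalized as in \eqref{eq:normal}. Its terms in \eqref{eq:exp} add up to $\Re F$, where $F$ is holomorphic off $(-\infty,0]$ and $|F(z)|\lesssim|z|^\lambda$ for $|z|\le2$. Let $\tilde F$ be the primitive of $F$ that vanishes at $0$. Cauchy's formula on the boundary of the slit disc $\{|\zeta|<2\}\setminus(-2,0]$ gives
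\[
 F(z)=\frac1{2\pi i}\oint\frac{\tilde F(\zeta)}{(\zeta-z)^2}\,d\zeta=F_0(z)+F_1(z).
\]
Here $F_0$ is the contribution of the two sides of $[-\beta_0,0]$ and has the form required in Proposition \ref{prop:singular}, while $F_1$ is holomorphic near $\overline\Omega$.

Let $1\le L\le n$, and choose
\[
 \beta=\frac{\beta_0L}n,\qquad\delta=\frac{\beta_0}{nL},\qquad\text{so that}\qquad\sqrt{\beta/\delta}=L,\qquad\frac1{\sqrt{\beta\delta}}=\frac n{\beta_0}.
\]
Apply Proposition \ref{prop:singular} at every vertex, and Lemma \ref{lem:smooth} to $u_s$ and the functions $F_1$. Since $s\ge8\lambda+1$, the latter error is $O(n^{-2\lambda})=O((nL)^{-\lambda})$. Taking real parts, we obtain a real $\sech^2$ network with width $O(n)$, parameters at most $M_0=n^Ce^{CL}$, and error $O((nL)^{-\lambda})$.

Now replace $\sech^2t$ by $(\tanh(t+\rho)-\tanh t)/\rho$, where $\rho=n^{-1-2\lambda}M_0^{-2}$. This doubles the width and adds $O(nM_0^2\rho)=O(n^{-2\lambda})$ to the error. Hence, for some integer $C_1\ge2$,
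\begin{equation}\label{eq:upper}
 E\bigl(C_1n,\ n^{C_1}e^{C_1L}\bigr)\lesssim(nL)^{-\lambda},\qquad1\le L\le n .
\end{equation}
Set $\kappa=2C_1$. For $n\ge\kappa$ and $M\ge n^\kappa$, use \eqref{eq:upper} with $n'=\lfloor n/C_1\rfloor$ in place of $n$ and with $L=\min\{n',\kappa^{-1}\log M\}\ge1$. For $n<\kappa$, use the zero network.
\end{proof}

\subsection{Error Control}\label{sec:control}

Throughout this section $\varepsilon>0$, $\Omega$ is exposed, and the solution of \eqref{eq:pde} has corner exponent $\lambda$. The form $a(u,v)=(\nabla u,\nabla v)_\Omega+\varepsilon^{-1}(u,v)_{\partial\Omega}$ induces a norm $\en{\cdot}$ equivalent to $\|\cdot\|$. The error estimator of \cite{AD} is the computable quantity
\[
 \eta(w,v)=\frac{(f,v)_\Omega-a(w,v)}{\en v}=\frac{a(u-w,v)}{\en v}.
\]
It satisfies
\begin{equation}\label{eq:pyth}
 \en{u-w}^2-\eta(w,v)^2=\min_{t\in\R}\en{u-w-tv}^2 .
\end{equation}

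We begin with the width that a test network needs in order to certify an arbitrary network of width $n$, however that network was obtained.

\begin{corollary}\label{cor:width}
For $n\ge2$ and $0<\tau<1$, let $m(n,\tau)$ be the least $m$ such that
\[
 \sup_{v\in V_m\setminus\{0\}}\eta(w,v)\ge\sqrt{1-\tau^2}\,\en{u-w}\qquad\text{for all }w\in V_n .
\]
Then $n+m(n,\tau)\asymp n\,\tau^{-1/(2\lambda)}$.
\end{corollary}

\begin{proof}
Measure distances in the norm $\en{\cdot}$, and put $d_k=\dist(u,V_k)$. By Theorem \ref{thm:main}, $d_k\asymp k^{-2\lambda}$. By \eqref{eq:pyth}, the required inequality says that $\dist(u-w,V_m)\le\tau\en{u-w}$. The left side is at least $d_{m+n}$, and it is at most $d_{m-n}$ if $m>n$. The infimum of the right side over $w\in V_n$ is $\tau d_n$. Hence $d_{m-n}\le\tau d_n$ is sufficient and $d_{m+n}\le\tau d_n$ is necessary.
\end{proof}

\subsubsection{Selection of Widths and Parameter Bounds}

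The method of \cite{AD} starts from $u_0=0$ and $S_0=\{0\}$. At step $j\ge1$ it chooses $\varphi_j$ to maximize $\eta(u_{j-1},\cdot)$ over the compact set $\{v\in V_{n_j,M_j}:\en v=1\}$. It then computes the Galerkin approximation $u_j$ from $S_j=\operatorname{span}\{\varphi_1,\dots,\varphi_j\}$. We write
\[
 \eta_j=\eta(u_{j-1},\varphi_j),\qquad e_j=\en{u-u_j}.
\]
By \eqref{eq:pyth} and the best approximation property of $u_j$,
\begin{equation}\label{eq:decrease}
 e_j^2\le e_{j-1}^2-\eta_j^2 .
\end{equation}
The next theorem shows that $n_j$ and $M_j$ can be prescribed in advance. The case $\alpha=0$ is that of polynomially bounded parameters.

\begin{theorem}\label{thm:control}
Fix $\alpha\in[0,1]$ and $\kappa'\ge\kappa+2\lambda+1$. There are constants $r_0$ and $C_0$ with the following property. Let $r\ge r_0$ be an integer, and set
\[
 n_j=r^j,\qquad M_j=n_j^{\kappa'}\exp(n_j^\alpha),\qquad\tau=C_0r^{-\lambda}.
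\]
Then $\tau\le\frac12$, and for every $j\ge1$ and every choice of maximizers,
\begin{gather}
 \sqrt{1-\tau^2}\;e_{j-1}\le\eta_j\le e_{j-1},\qquad e_j\le\tau e_{j-1},\label{eq:reliable}\\
 e_j\asymp\bigl(n_j\log n_j+n_j^{1+\alpha}\bigr)^{-\lambda}\asymp E(n_j,M_j).\label{eq:optimal}
\end{gather}
The constants in \eqref{eq:optimal} do not depend on $j$ or $r$.
\end{theorem}

\begin{proof}
Let $\mathcal E(n)=(n\log n+n^{1+\alpha})^{-\lambda}$. Then $\mathcal E(n_0)=\mathcal E(1)=1$ and
\begin{equation}\label{eq:ratio}
 (2t^2)^{-\lambda}\le\mathcal E(tn)/\mathcal E(n)\le t^{-\lambda}\qquad\text{for }t,n\ge1 .
\end{equation}
Theorem \ref{thm:main} gives the second relation in \eqref{eq:optimal}. It also provides constants $0<c_*\le e_0\le C_*$ such that, for all $n\ge4$:
\begin{enumerate}
\item[(i)] some network $v_*$ of width $\lfloor n/2\rfloor$ and parameter bound $n^\kappa e^{n^\alpha}$ has $\en{u-v_*}\le C_*\mathcal E(n)$;
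\item[(ii)] every network $v$ of width $2n$ and parameter bound $2(1+ne_0)n^{\kappa'}e^{n^\alpha}$ has $\en{u-v}\ge c_*\mathcal E(n)$.
\end{enumerate}
Put $C_0=C_*/c_*$, and take $r_0\ge4$ so large that $\tau\le\frac12$. We prove by induction that \eqref{eq:reliable} holds for $j\ge1$ and that
\begin{equation}\label{eq:ind}
 c_*\mathcal E(n_j)\le e_j\le C_*\mathcal E(n_j)
\end{equation}
for $j\ge0$. The case $j=0$ is clear.

We first bound the Galerkin coefficients. Suppose that \eqref{eq:reliable} holds at steps $1,\dots,l$. For $k\le l$, the error $u-u_{k-1}$ is orthogonal to $S_{k-1}$, so $\dist(\varphi_k,S_{k-1})\ge\eta_k/e_{k-1}\ge\frac12$. If $g=\sum_{k\le l}g_k\varphi_k$, it follows that $|g_l|\le2\en g$ and $\en{g-g_l\varphi_l}\le3\en g$. By repetition, $|g_k|\le2\cdot3^{l-k}\en g$. We apply this to $g=u_l-u_{k-1}$, whose norm is at most $e_{k-1}$, and obtain
\begin{equation}\label{eq:coef}
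 u_l=\sum_{k\le l}\hat u_k\varphi_k,\qquad|\hat u_k|\le2\cdot3^{l-k}e_{k-1}.
\end{equation}

Now assume the assertions for all indices below $j$, and take $v_*$ from (i) with $n=n_j$. By \eqref{eq:ratio} and \eqref{eq:ind},
\[
 \en{u-v_*}\le C_*\mathcal E(n_j)\le\tau e_{j-1}.
\]
The network $v=v_*-u_{j-1}$ therefore has $\en v\ge e_{j-1}/2$. Its width is at most $n_j/2+n_j/(r-1)\le n_j$, and its weights and biases are at most $M_j/r$. In $v/\en v$, the outer coefficients that come from $v_*$ are at most
\[
 2n_j^\kappa e^{n_j^\alpha}/e_{j-1}\lesssim n_j^{\kappa+2\lambda}e^{n_j^\alpha}\le M_j/r .
\]
By \eqref{eq:ratio}--\eqref{eq:coef}, those that come from $\varphi_k$, $k<j$, are at most
\[
 4\cdot3^{j-1-k}\,\frac{e_{k-1}}{e_{j-1}}\,M_k\lesssim\bigl(3r^{2\lambda-\kappa'}\bigr)^{j-k}M_j\le3M_j/r .
\]
The implied constants do not depend on $j$ or $r$. Hence $\pm v/\en v\in V_{n_j,M_j}$ if $r_0$ is large, and so $\eta_j\ge|\eta(u_{j-1},v)|$. From \eqref{eq:decrease} and \eqref{eq:pyth} we get
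\[
 e_j^2\le e_{j-1}^2-\eta_j^2\le\en{u-v_*}^2\le C_*^2\mathcal E(n_j)^2\le\tau^2e_{j-1}^2 .
\]
This proves \eqref{eq:reliable} and the upper bound in \eqref{eq:ind}. We may now use \eqref{eq:coef} with $l=j$. It shows that $u_j$ has width at most $2n_j$ and parameter bound at most $2(1+n_je_0)M_j$. Thus (ii) gives the lower bound in \eqref{eq:ind}.
\end{proof}

In particular, the stopping test $\eta_j\le\mathtt{tol}$ guarantees $e_{j-1}\le(2/\sqrt3)\,\mathtt{tol}$, and it is met after $O(\log(1/\mathtt{tol}))$ steps.

\begin{remark}
Geometric growth cannot be avoided. Suppose that $\eta_j\ge c\,e_{j-1}$ for all $j$, for any choice of widths, activation functions and optimizer. By \eqref{eq:decrease}, $e_j$ then decays geometrically. Proposition \ref{prop:lower} gives $e_j\gtrsim(n_1+\dots+n_j)^{-2\lambda}$, so the total width must grow geometrically. In particular, the estimator cannot be uniformly reliable when the width is fixed.
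\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Nonconvex Polygons}

Let $\omega>\pi$ be the largest angle of $\Omega$. At a vertex with this angle, the coefficient of the singular function with exponent $\pi/\omega$ is a nontrivial bounded linear functional of $f\in L^2(\Omega)$, the stress intensity factor \cite{Gr,Mg}. For every smooth $f$ outside its kernel, the solution has corner exponent $\lambda=\pi/\omega$.

When $\varepsilon=0$, this includes every $f\ge0$ that is not identically zero. Indeed, Hopf's lemma on a small circular arc about the vertex and the comparison principle give
\begin{equation}\label{eq:hopf}
 u\ge c\,|z-z_*|^{\pi/\omega}\sin(\pi\vartheta/\omega)\qquad\text{near }z_* .
\end{equation}

\subsection{L-shaped Domain}

The example in \cite{AD} has $\Omega=(-1,1)^2\setminus(-1,0]^2$, $f=1$ and $\varepsilon=10^{-4}$. This domain is exposed. The load is not generic for $\varepsilon>0$, because it is symmetric, but the exponent can still be identified.

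\begin{proposition}
For this domain and $f=1$, the solution of \eqref{eq:pde} has corner exponent $2/3$ if $\varepsilon=0$ and $4/3$ if $\varepsilon>0$.
\end{proposition}

\begin{proof}
The solution $u_D$ for $\varepsilon=0$ is covered by \eqref{eq:hopf}. Let $\varepsilon>0$. All exponents at the right-angled vertices are at least $2$, and the smallest exponent at the origin is a multiple of $2/3$. The solution is even under $(x,y)\mapsto(y,x)$, whereas $|z|^{2/3}\cos(2\vartheta/3)$ is odd. So the exponent $2/3$ is absent and $u\in C^1(\overline\Omega)$.

Put $p=u-\varepsilon\partial_yu$, so that $-\Delta p=1$. By the maximum principle $u\ge0$. Hence $p=2u\ge0$ on the top edge, and $p=0$ on the other two horizontal edges. These closed edges contain all the vertices. On the vertical edges, tangential differentiation gives $p+\varepsilon\partial_np=0$, which excludes a negative minimum there. Thus $p\ge0$ on $\partial\Omega$, and so $p\ge u_D$. By \eqref{eq:hopf}, $p\ge c|z|^{2/3}$ on the bisector near the origin.

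If the exponent $4/3$ were absent, all exponents would be at least $2$. Then $p$ would be H\"older continuous of every order below one. Since $p(0)=0$, this is a contradiction.
\end{proof}

Theorem \ref{thm:main} now gives the following exact orders, with constants that depend on $\varepsilon$. For $\varepsilon>0$, the Galerkin neural network method attains each of them, by Theorem \ref{thm:control}.
\begin{center}
\begin{tabular}{c|ccc}
 &$M=n^\kappa$&$M=\exp(n^\alpha)$, $0<\alpha<1$&$M=\infty$\\\hline
 $\varepsilon=0$&$(n\log n)^{-2/3}$&$n^{-2(1+\alpha)/3}$&$n^{-4/3}$\\
 $\varepsilon>0$&$(n\log n)^{-4/3}$&$n^{-4(1+\alpha)/3}$&$n^{-8/3}$
\end{tabular}
\end{center}

\subsection{Convex Polygons}

Solutions on convex polygons are also singular in general, but their singularities impose no algebraic barrier.

\begin{proposition}
The polygon $\Omega$ is convex if and only if, for every $f\in C^\infty(\overline\Omega)$, the solution of \eqref{eq:pde} satisfies $E(n,\infty)=O(n^{-k})$ for all $k$.
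\end{proposition}

\begin{proof}
If $\Omega$ is not convex, apply Proposition \ref{prop:lower} with a generic load. Let $\Omega$ be convex. In view of \eqref{eq:exp} and Lemma \ref{lem:smooth}, it suffices to approximate the sum $F$ of the singular terms at one vertex with error $O(\exp(-cn^{1/3}))$.

Place the vertex at the origin so that $\Omega\subset\{x>2h|y|\}$ for some $h>0$. All exponents $\gamma$ exceed $1$. For large $k$, $F^{(k)}$ is the Laplace transform of a combination of functions $t^{k-\gamma-1}\log^qt$. Hence $F$ differs by an entire function, covered by Lemma \ref{lem:smooth}, from
\[
 \int_1^\infty\varrho(t)e^{-tz}\,dt,\qquad|\varrho(t)|\lesssim t^{-2}.
\]
Let $\mathcal R=\{|\Re\zeta|<h,\ |\Im\zeta|<2\}$. For $\zeta\in\mathcal R$ and $t$ in a fixed sector about the positive axis, $\Re\bigl(t(x+\zeta y)\bigr)\gtrsim|t||z|$ on $\Omega$. There the map $(t,\zeta)\mapsto e^{-t(x+\zeta y)}\in H^1(\Omega)$ is holomorphic and bounded.

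Truncate the integral at $t=2^m$ and interpolate on dyadic intervals, as in Proposition \ref{prop:singular}. With error $O(2^{-m})$, this gives $O(m^2)$ functions $e^{-tz}$ whose coefficients have absolute sum $O(m)$. Each is the value at $\zeta=i$ of a bounded holomorphic function on $\mathcal R$. Map $\mathcal R$ conformally onto the disc and interpolate with a Blaschke product at $O(m)$ distinct points $\zeta\in[-h/2,h/2]$, as in Step 4 of Lemma \ref{lem:cluster}. This recovers the value at $i$ to accuracy $O(2^{-m})$. We are left with $O(m^3)$ exponentials $e^{-w}$ of real linear functions $w$, and a total error of $O(m2^{-m})$. Finally, $\frac12e^{2b}\bigl(1-\tanh(w/2+b)\bigr)\to e^{-w}$ in $C^1(\overline\Omega)$ as $b\to\infty$, so two neurons suffice for each exponential.
\end{proof}

\section{Conclusions}

At a reentrant corner, the accuracy of a shallow $\tanh$ network is governed by the single quantity $n\min\{n,\log M\}$, and no Lipschitz activation function does better. The matching bounds supply the saturation property on which the Galerkin neural network estimator depends. They show that geometrically growing widths are both sufficient and necessary for error control.

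The results have several limitations. Like the analysis in \cite{AD}, Theorem \ref{thm:control} assumes exact maximization and exact integration. The threshold $r_0$ depends on the problem, and we have not shown that the ratio $2$ used in the experiments of \cite{AD} suffices. The upper bound is proved only for exposed polygons, and the sharp rate at a corner hidden from infinity by the domain remains open.

\end{document}
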